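# Reloading versus Charging in Goal POMDPs with Small Belief Supports and Stable Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a battery acts in a partially observable Markov decision process (POMDP). It must never exhaust the battery, must reach a goal almost surely, and wants to minimize its expected cost. We ask whether this problem can be approximated in time polynomial in the bit-size of the battery capacity $ca$. The answer depends on how the battery is refilled.

Suppose that costs are positive, belief supports have bounded size, and the belief filter forgets its prior on a polynomial time scale. If refills are atomic reloads, we give a fully polynomial approximation scheme. Its policy is exactly safe, uses the given capacity, and is near-optimal over the infinite horizon. If the battery is charged gradually, no such algorithm exists. There is one fixed POMDP satisfying the same hypotheses on which approximation within a factor $ca^{1-\gamma}$ is EXPTIME-hard for every $\gamma\in(0,1)$.

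## 1 Introduction

A battery can have far more levels than its environment has states. Planning algorithms should therefore treat the level as a number, without enumerating its values.

**Consumption Models and Energy Models.** In a *consumption* model, actions only lower the level, and special reload states restore it completely. In an *energy* model, actions may also raise it by arbitrary amounts. Ajdarów, Brlej and Novotný [1] introduced consumption POMDPs (CoPOMDPs) and the problem of *resource-constrained goal optimization* (RSGO). It asks for the cheapest policy among those that never exhaust the resource and reach a goal with probability 1. They compute an *exact shield*, which forbids precisely the actions that make these constraints unsatisfiable, in time polynomial in $\log ca$. They remark that such a dependence on the capacity is not known for energy models.

**Limitations of Previous Work.** The shield deals with the constraints of RSGO. For the objective, [1] uses Monte Carlo tree search on a finite-horizon version, with a guarantee only in the limit. The true optimum can be approximated by putting the level into the state [5] and applying [7], but this takes time exponential in $\log ca$. It was thus open whether the succinct treatment of the battery extends to RSGO itself, and whether atomic reloads are necessary for it.

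**Our Contribution.** We answer both questions for models with positive costs, bounded belief supports and stable filters.

1. For consumption models, RSGO has a deterministic approximation scheme. Its running time is polynomial in the binary input size, in $1/\varepsilon$, and in the time scale $H$ on which the filter forgets (Theorem 1). The capacity, the consumptions and the expected time to the goal may all be exponential. Stability can be replaced by a bound $H$ on the optimal costs, which covers every fixed POMDP with fixed positive costs.
2. For energy models, even a very coarse approximation is EXPTIME-hard (Theorem 2). This holds for one fixed POMDP with unit costs and $H=6$. The input consists only of the resource updates and the capacity.

Since $\mathrm P\ne\mathrm{EXPTIME}$, the separation is unconditional. We do not know whether the hypothesis on $H$ can be removed from the first result.

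**Outline of Techniques.** Rounding a belief perturbs the transition probabilities, and this may happen exponentially often in one run. We bound the total effect by the number of *coarse* belief cells, which does not grow as the rounding becomes finer. To handle the battery, we first plan with a large reserve and then repeatedly halve it. Each halving needs to resolve only polynomially many levels. The ellipsoid method combines the resulting plans across reloads.

For the lower bound, we use gradual charging as an amplifier. The level performs a random walk whose drift detects an exponentially small bias in the agent's belief.

**Related Work.** Qualitative objectives in consumption MDPs are solvable in polynomial time [2]. The approximation algorithms for one-counter MDPs in [4] and for energy MDPs in [6] take exponential and pseudo-polynomial time, respectively. The latter paper also proves PSPACE-hardness of a gap problem for mean payoff in which the gap is part of the input.

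Planning with a recently restarted filter is studied in [9, 12]. Rounding values while keeping resource thresholds exact is the knapsack technique, developed for stochastic dynamic programs in [11]. The bounds in these works depend at least polynomially on the effective horizon. Lemma 2 is related to multiplicative perturbation bounds such as [14]. Approximate separation in the ellipsoid method goes back to [13]. Our lower bound uses the interactive proofs of [8] and the squared-difference test for equality of words known from probabilistic automata [3].

## 2 Preliminaries

A *goal POMDP* has finite sets $S,A,\mathcal Z$ of states, actions and observations. It has rational transition probabilities $\delta(t\mid s,a)$, rational observation probabilities $\mathcal O(o\mid t)$, a rational initial distribution, and an absorbing goal state. Actions are free in the goal and have positive integer costs elsewhere. Let $c_{\max}$ be the largest cost and $p$ the least positive value of $\delta(t\mid s,a)\mathcal O(o\mid t)$.

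**Definition 1.** A *CoPOMDP* $\mathcal C$ is a goal POMDP with a consumption function $C\colon S\times A\to\mathbb N$, a set of reload states, a capacity $ca$, and an initial level. In a reload state, the level is first set to $ca$. Playing $a$ in $s$ lowers it by $C(s,a)$.

An *energy POMDP* has no reload states and allows negative values of $C$. There the level $\ell$ changes to $\min\{ca,\ell-C(s,a)\}$. In both models, a negative level means exhaustion.

The size $\|\mathcal C\|$ counts all numbers in binary.

**Assumptions.** We adopt the conventions of [1]. The agent observes the level, and the goal consumes nothing. Two states that can emit the same observation agree on being the goal, on being a reload state, and on their consumptions. The last condition is the *consistent* normal form of [1]. In a CoPOMDP, consumption cannot be avoided forever outside the goal.

A policy chooses actions, possibly at random, from the observed history. It is a *safe goal policy* if it never exhausts the resource and reaches the goal almost surely. Let $\mathrm{OPT}$ be the infimum of the expected total costs of such policies.

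**Belief Supports and Filters.** The *belief support* of a history is the set of states that have positive probability after it. Let $Q$ be the set of supports reachable when the battery is ignored. The *width* is $k=\max_{q\in Q}|q|$, so $|Q|\le|S|^k$. By consistency, consumption depends only on the support and the action.

For a distribution $b$ and a sequence $h$ of actions and observations, let $F(b,h)$ be the posterior distribution of the current state. Let $u_q$ be uniform on $q$.

**Definition 2.** The POMDP is *$H$-stable* if, for every $q\in Q$, starting state $s\in q$, policy and $t\ge0$,
$$\mathbb E_s\,\|F(s,h_t)-F(u_q,h_t)\|_1\le 4\cdot2^{-t/H},$$
where $h_t$ consists of the first $t$ steps.

For instance, if every step reveals the state with probability at least $\gamma$, then $H=\lceil1/\gamma\rceil$ works. Revelations are not necessary. If the hidden part of the state is an exogenous Markov chain with all transition probabilities at least $\gamma$, Birkhoff's contraction theorem gives $H$ polynomial in $1/\gamma$.

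## 3 From Shields to Guards

In Sections 3–5, fix $k$, an $H$-stable CoPOMDP of width at most $k$, and a rational $\varepsilon\in(0,1]$.

A pair $(q,\ell)$ is a *trap* if no safe goal policy exists from $u_q$ at level $\ell$. We use the following result [1, Lemma 1 and Theorem 2]. There are *guards* $\tau(q,a)\in\{0,\dots,ca,\infty\}$ such that, from every non-trap:

- a policy that plays $a$ only when $\ell\ge\tau(q,a)$ avoids exhaustion and traps;
- every safe goal policy obeys these guards.

Their algorithm is polynomial in the input size and the number of supports. Only reachable supports are needed, so it is polynomial for fixed $k$. At a reload support the level is $ca$, and we write the guard of an allowed action as $ca$. Every finite guard is then at least the consumption of its action.

We treat each possible first observation separately. We may assume that the resulting initial situation is neither the goal nor a trap.

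**Lemma 1.** Put $L_0=(1+\sum_{q\in Q}|q|)^2$ and $B=\lceil c_{\max}L_0(|A|/p)^{L_0}\rceil$. From every non-trap $(q,\ell)$ and every $s\in q$, playing allowed actions uniformly at random has expected cost at most $B$.

All proofs are in the appendix. Note that $\log B$ is polynomial and that $B$ does not depend on the battery.

**The Guarded Model.** Add an action *quit*, available at every level, which ends the run at cost $B$. After every other action, force the agent to quit with probability $\zeta=\varepsilon/B$.

By Lemma 1, a policy obeying the guards in this model can be executed in $\mathcal C$ as a safe goal policy of no greater cost. Forced quitting adds at most $\varepsilon$ per action. Hence the optimum of the guarded model satisfies
$$\mathrm{OPT}'\le(1+\varepsilon)\mathrm{OPT}.$$
Every policy now has expected cost at most $M=c_{\max}/\zeta+B$, even if it ignores the guards.

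**Extensions.** An *extension* of the guarded model adds a visible component to the support. This component is updated from actions, observations and visible coin tosses. An extension may restrict the actions available in a visible state, and it may offer or impose *stops*. A stop ends the run and pays two numbers in $[0,M]$, which may depend on the hidden state. Reaching the goal and quitting count as stops.

For a policy, let $P$ be the expected sum of the costs and the first payment. Let $N$ be the expected second payment. Both are at most $2M$ from every history.

**Precision.** We use an integer parameter $d$ and put
$$\xi=2^{-d},\qquad D=H(d+3+\lceil\log_2H\rceil).$$
Then $\sum_{t\ge D}4\cdot2^{-t/H}\le\xi$.

Below, *polynomial* means polynomial in $\|\mathcal C\|$, $H$, $1/\varepsilon$ and $d$. A quantity is *negligible* if it is at most $\xi M^3$ times a polynomial. Section 5 defines a number $\alpha\le\varepsilon$ with $1/\alpha$ polynomial. Since $\xi$ decreases exponentially in $d$, some $d$ polynomial in $\|\mathcal C\|$, $H$ and $1/\varepsilon$ makes every negligible bound in the proofs at most $\alpha$. We fix such a $d$.

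Finally, put
$$J_j=(1+\alpha)^jP-(1+\alpha)^{-j}N.$$
This is nondecreasing in $j$. Raising the index by one absorbs a negligible error, because
$$J_{j+1}\ge J_j+\alpha\qquad\text{if }j\ge0\text{ and }P\ge1.\tag{1}$$

## 4 Planning in Rounds

In a general MDP with $n$ states, perturbing probabilities by factors $e^{\pm\eta}$ can change the value by $e^{\Theta(n\eta)}$. This bound is useless for a belief grid of precision $\eta$, which has at least $1/\eta$ points. We need a bound in terms of a coarser partition.

**Definition 3.** A *round MDP* has finitely many nodes and terminals. A terminal $z$ pays $P_z,N_z\ge0$. Each node $x$ has a possibly infinite set of *moves*. A move $a$ has a cost $c(x,a)\ge0$ and a distribution $\Pr(\cdot\mid x,a)$ that gives the terminals probability at least $\zeta$.

The nodes are partitioned into $\nu$ *cells*. Nodes in one cell have the same moves, and the corresponding costs and probabilities differ by factors of at most 3.

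An *$\eta$-perturbation* is a process in which the conditional cost and probabilities of each chosen move are within factors $e^{\pm\eta}$ of their nominal values. The factors may depend arbitrarily on the past.

Extend a real function $w$ on the nodes by $w(z)=P_z-N_z$, and define
$$\mathrm{Up}(x,a,\theta)=c(x,a)+\sum_y\Pr(y\mid x,a)\,(w(y)-\theta)^+,$$
$$\mathrm{Dn}(x,a,\theta)=\sum_y\Pr(y\mid x,a)\,(\theta-w(y))^+.$$
The Bellman inequality says that $\mathrm{Dn}\le\mathrm{Up}$ at $\theta=w(x)$. Call a move *tight* if equality holds.

**Lemma 2.** Let $0<\vartheta\le1$ and $\eta\le\vartheta/(160\nu)$. Suppose that, for all nodes $x$ and moves $a$,
$$\mathrm{Dn}(x,a,w(x))\le e^\eta\,\mathrm{Up}(x,a,w(x)).\tag{2}$$
In every $\eta$-perturbation started at $x$:

(a) every policy satisfies $w(x)\le(1+\vartheta)P-N/(1+\vartheta)$;

(b) every policy using only tight moves satisfies $w(x)\ge P/(1+\vartheta)-(1+\vartheta)N$.

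**Trackers.** Consider an extension whose runs are cut into *rounds* by a visible rule. Each round lasts at least $D$ steps unless the run ends.

For $\eta\le1$, the *tracker* starts a filter from the uniform distribution on the current support at times $0,D,2D,\dots$ of each round. It stores the filter as an unnormalized vector. Initially and after every step, it rounds the positive entries down to powers of $1+\eta/(2D)$. It discards a filter at age $2D$. At the end of the round, it outputs the normalized filter whose age lies in $[D,2D)$, and resets. The output is within factors $e^{\pm\eta}$ of the corresponding exact filter.

Put $\lambda=\xi p^{2D}/(3k)$. Let $Y_\eta(q)$ consist of the normalizations of vectors on $q$ whose entries are such powers in $[\lambda,1]$. It contains all outputs with support $q$. Its size and the number of tracker states are polynomial whenever $1/\eta$ is.

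We obtain a round MDP with nodes $(v,y)$, where $v$ is a visible state at the start of a round and $y\in Y_\eta$. A move is a policy for one round, run with the hidden state drawn from $y$. The next node is given by the final visible state and the tracker's output. The terminals are the stops, paired with hidden states.

Two nodes share a cell if they agree on $v$ and on all $\lfloor\log_2y(s)\rfloor$. The tracker does not use $y$, so costs and probabilities are nonnegative linear functions of $y$. Within a cell they therefore differ by factors of at most 2. There are at most $(\log_2(k/\lambda)+2)^k$ cells per visible state, *independently of $\eta$*.

**Lemma 3.** For every visible state $v$ and belief $b$ on its support, there is a node $(v,y)$ with the following property. For every policy from $(v,b)$, the values $P,N$ differ negligibly from those obtained by playing its rounds as moves in some $\eta$-perturbation started at $(v,y)$. This holds whether or not the guards are enforced.

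Together, the two lemmas give a planner for extensions without a battery.

**Lemma 4.** Consider an explicitly given finite extension in which the battery is ignored. Let $j\ge2$ and $(1+\alpha)^j\le2$. In time polynomial also in the size of the extension, one can compute a finite-state controller with several start nodes that has the following property.

Let $v$ be a visible state from which every policy has $P\ge1$, and let $b$ be a belief. Then some start node achieves
$$J_{j-2}\le\inf_\pi J_{j+2}(\pi)$$
from $(v,b)$. The bound on the controller's size does not depend on the numbers paid at stops.

## 5 Computing Near-Optimal Policies

A *leg* is a part of a run that ends at the next arrival at a reload support. Consider rounds consisting of $D$ legs. The first round starts at the initial level, and all later rounds start at level $ca$.

Let $\mathcal R$ be the resulting round MDP, with node set $X$. Its moves are the policies for one round that obey the guards. Its only terminal represents the end of the run and pays nothing; the price of quitting is part of the cost. Let $x_0$ be the node that Lemma 3 assigns to the initial situation.

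The number of cells has a polynomial bound $\nu$ independent of $\eta$. We can therefore put
$$\eta=\frac{\varepsilon}{160\nu},\qquad \sigma_0=ca\,(\lceil d/\zeta\rceil+1),\qquad I=\lceil\log_2\sigma_0\rceil+1,$$
$$n=6D(I+1),\qquad \alpha=\frac{\eta}{4n}.$$

Although $X$ has polynomial size, one move can pass through exponentially many levels. The following lemma is the central step.

**Lemma 5.** Given a rational $w\in[0,B]^X$ and $x\in X$, one can do one of the following in time polynomial also in the bit-size of $w$.

(A) Find a finite-state controller for one round from $x$ that violates a guard with negligible probability from every hidden state. With the guards ignored, its cost $c$ and successor distribution satisfy
$$c+\sum_{y\in X}\Pr(y)\,w(y)<w(x).$$

(B) Certify (2) for all moves of $\mathcal R$ at $x$.

The coefficients in (A) are computed exactly, and their bit-size has a polynomial bound independent of $w$.

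The idea is to keep a small library of plans, each labelled with the level it needs. Suppose that the library is near-optimal when the agent gets $\sigma$ extra units. This reserve matters only when the level lies at most $\sigma$ below one of the labels. We plan again in these few intervals, on a grid much finer than $\sigma$. The result is a library that needs only $\sigma/2$ extra units.

**Algorithm 1.**

1. Compute the guards. If the initial situation is a trap, report infeasibility.
2. For $t=1,\,1+\varepsilon,\,(1+\varepsilon)^2,\dots$, run the ellipsoid method on $\{w\in[0,B]^X:w(x_0)\ge t\}$. At each query in this set, apply Lemma 5 at all nodes.
   - Outcome (A) supplies the violated inequality $w(x)\le c+\sum_y\Pr(y)w(y)$.
   - If all outcomes are (B), accept $w$ and go to the next $t$.
   - Leave the loop when the method reports emptiness.
3. Form a round MDP whose moves are *quit* and the controllers found in the last iteration. Make each controller available throughout its cell. Solve this MDP exactly.
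4. Return its optimal policy, modified to quit whenever its next action would violate a guard.

**Theorem 1.** Fix $k$. Let $\mathcal C$ be a CoPOMDP of width at most $k$ with positive integer costs, and let $H$ be a given integer. Assume that

- (i) $\mathcal C$ is $H$-stable; or
- (ii) the optimal cost is at most $H$ from every non-trap $(q,\ell)$ and every belief with support $q$.

In deterministic time polynomial in $\|\mathcal C\|$, $H$ and $1/\varepsilon$, one can decide whether a safe goal policy exists. If it does, one can compute a safe goal policy of cost at most $(1+\varepsilon)\mathrm{OPT}$, and estimate $\mathrm{OPT}$ within a factor $1+\varepsilon$. The policy is a randomized finite-state controller running under the exact shield.

By Lemma 1, (ii) always holds with $H=B$. This gives the following consequence.

**Corollary 1.** For every fixed goal POMDP with fixed positive costs, RSGO can be approximated in time polynomial in $1/\varepsilon$ and in the bit-size of the consumptions and the capacity.

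## 6 RSGO Problem and Gradual Charging

Both Theorem 1(i) and Corollary 1 fail for energy models.

**Theorem 2.** There is a fixed 6-stable goal POMDP with unit costs such that the following problem is EXPTIME-hard for every $\gamma\in(0,1)$. Given consistent updates $C\colon S\times A\to\mathbb Z$ and a capacity $ca$ in binary, with initial level $ca/2$, distinguish
$$\mathrm{OPT}\le ca^\gamma\qquad\text{from}\qquad \mathrm{OPT}\ge ca/4.$$
A safe goal policy exists in all the hard instances.

**The Machine.** Every language in P has a public-coin interactive proof with a polynomial-time, logarithmic-space verifier and error at most $1/3$ [8]. Apply this to an exponentially padded EXPTIME-complete language, and simulate the padding by a counter.

We obtain a fixed one-tape machine in which each step tosses a public coin and then lets a player choose a permitted successor. On a given input, its configurations are words of polynomial length $m$ over $\Gamma=\{1,\dots,r\}$, where $m$ is at least the input length. It starts in a nonhalting configuration $v_0$ and always halts within $T=2^{\mathrm{poly}(m)}$ steps. The best acceptance probability is at least $2/3$ on yes-instances and at most $1/3$ on no-instances.

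**The POMDP.** Put $\mu=4r$ and $\mathrm{val}(u)=\sum_i u_i\mu^{i-|u|}$. The hidden state consists of six registers $X,Y,W,X',Y',W'$ with values in $\{0,\dots,r\}$. A register that *receives* a number is overwritten by it with probability $1-1/\mu$, independently of everything else.

We describe updates as gains, that is, as values of $-C$. For integers $\Lambda,L$ chosen in the proof, let $ca=4\Lambda L$. There are three visible modes besides the goal.

- **Idle.** The agent starts here, and all registers are zero. Action *wait* gains 1. Action *exit* consumes $3\Lambda L$ and reaches the goal. Action *start* consumes $\Lambda$ and opens the first *block* of a *trial*. Other actions do nothing.
- **Block.** A public coin is tossed on entry. Each action $(x,y)\in\Gamma^2$ makes $X,X'$ receive 0, makes $Y,Y'$ receive $x$, and makes $W,W'$ receive $y$. These actions spell two words $u,v$ of equal length. A visible finite automaton checks that they are nonempty and that $v$ is a permitted successor of $u$ for the coin. If so, action *close* leads to an audit. Every other action leads to idle. All gains in this mode are zero.
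- **Audit.** The agent sees $X,Y,X',Y'$. Put $Z=\mu^{2m}X-\mu^mY$, and define $Z'$ likewise. In the first audit of a trial, replace $\mu^{2m}X$ and $\mu^{2m}X'$ by the integer $(\mu-1)\mu^{m-1}\mathrm{val}(v_0)$. Every action gains $-2\Lambda ZZ'$, plus $2\Lambda$ if $v$ is accepting. If $v$ is halting, the next mode is idle. Otherwise $X,X'$ take the values of $W,W'$, the other registers are cleared, and a new block opens.

Only the gains and the capacity depend on the input. An audit is free on average when the agent has copied the previous configuration correctly. The first incorrect copy loses, on average, at least the prize for acceptance. Trials therefore charge the battery exactly when the machine accepts its input.

## 7 Conclusion

With positive costs, small belief supports and stable filters, atomic reloads allow RSGO to be approximated in time polynomial in the bit-size of the capacity. Gradual charging provably does not. The degree of our polynomial is large and grows with the width, and we make no claim of practical efficiency. The main open question is whether bounded width alone suffices for consumption models.

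# Technical Appendix

## A Proof of Lemma 1

From a non-trap, some path of triples (support, state, level) obeys the guards and leads from $(q,s,\ell)$ to the goal. Take a shortest one.

Suppose that a pair (support, state) repeats, either at a reload support or with no reload in between. Its level at the first occurrence is at least its level at the second. Deleting the intervening part keeps all guards satisfied, a contradiction. Hence the path has length at most $L_0$.

The uniform policy follows this path with probability at least $(p/|A|)^{L_0}$. It never enters a trap, so the argument applies again after every $L_0$ steps. ∎

## B Proof of Lemma 2

Let $\theta_1,\dots,\theta_\nu$ be the maxima of $w$ on the cells. Put $\kappa=80\eta$ and $\beta=\kappa\nu\le\vartheta/2$, and define
$$\Psi(t)=\kappa\sum_i\big((t-\theta_i)^+-(-\theta_i)^+\big).$$
The number $\Psi(t)$ always lies between $0$ and $\beta t$.

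Consider one step of the perturbed process, with move $a$ at node $x$ and random successor $y$. Primes denote perturbed quantities. Let $\theta^*=w(x^*)$ be the maximum on the cell of $x$. Apply (2) at $x^*$ and transfer both sides to $x$. Since $\mathrm{Dn}$ is nondecreasing in $\theta$,
$$\mathrm{Dn}'(w(x))\le\mathrm{Dn}'(\theta^*)\le9e^{3\eta}\,\mathrm{Up}'(\theta^*)\le10\,\mathrm{Up}'(\theta^*).\tag{3}$$

The drift of the step is
$$f=c'+\mathbb E\,w(y)-w(x)=\mathrm{Up}'(w(x))-\mathrm{Dn}'(w(x)).$$
By (2), $\mathrm{Dn}'\le(1+4\eta)\mathrm{Up}'$ at $w(x)$. If $f<0$, this gives $-f\le4\eta\,\mathrm{Dn}'(w(x))$. If the move is tight, then $f\le4\eta\,\mathrm{Dn}'(w(x))$ as well. By (3),
$$f\ge-40\eta\,\mathrm{Up}'(\theta^*)\ \text{ always},\qquad f\le40\eta\,\mathrm{Up}'(\theta^*)\ \text{ for tight moves}.\tag{4}$$

For each $i$, consider
$$c'+\mathbb E(w(y)-\theta_i)^+-(w(x)-\theta_i)^+.$$
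This is nonnegative if $w(x)\le\theta_i$, and at least $f$ otherwise. For the cell of $x$, it equals $\mathrm{Up}'(\theta^*)$. Summing over $i$ gives
$$g:=\beta c'+\mathbb E\,\Psi(w(y))-\Psi(w(x))\ge\kappa\,\mathrm{Up}'(\theta^*)+\beta\min\{f,0\}.$$
With (4), we obtain $f+g\ge0$ for every move and $f-g\le0$ for tight moves.

Now let $x$ be the starting node, and sum these inequalities along the run. The run ends almost surely, $w$ is bounded, and $\Psi(P_z-N_z)\le\beta P_z$. We get, respectively,
$$w(x)+\Psi(w(x))\le(1+\beta)P-N,\qquad w(x)-\Psi(w(x))\ge(1-\beta)P-N.$$
Write $\Psi(w(x))=\beta'w(x)$ with $0\le\beta'\le\beta$, and divide by $1\pm\beta'$. Both claims follow from $1+\beta\le1/(1-\beta)\le1+\vartheta$. ∎

## C Proof of Lemma 3

Raise the entries of $b$ to at least $\xi$ and normalize. The result $b'$ satisfies $\|b-b'\|_1\le2k\xi$ and is within factors $e^{\pm\eta}$ of some $y\in Y_\eta$. Replacing $b$ by $b'$ changes $P$ and $N$ negligibly.

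Next, at the end of every round, redraw the hidden state from the exact filter that the tracker's output approximates. This does not change the supports. At the start of each round, the conditional law of the hidden state is now within factors $e^{\pm\eta}$ of the node's belief. By linearity, the modified process is an $\eta$-perturbation.

To bound the effect of the redraws, introduce them one at a time in chronological order. Before a redraw is introduced, the conditional law of the state at that time is $F(b'',h)$. Here $b''$ is the conditional law when the relevant filter was started, and $h$ is the history since then. No earlier redraw intervenes, because the filter was started in the current round.

The redraw replaces this law by $F(u_q,h)$. It therefore changes each expected remaining payoff by at most
$$2M\,\mathbb E\|F(b'',h)-F(u_q,h)\|_1.$$

The distribution $F(b'',h)$ is the average of the $F(s,h)$, weighted by the posterior of the starting state $s$. By convexity and stability, the expected distance at age $t$ is at most $4\cdot2^{-t/H}$. For this purpose, visible coins are part of the policy's randomization, and a stopped policy can be continued arbitrarily.

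Summing over all ages $t\ge D$ bounds the contribution of each started filter by $\xi$. Round $i$ is reached with probability at most $(1-\zeta)^{i-1}$, and then starts at most $1/\zeta$ filters in expectation. The total error is at most $2M\xi/\zeta^2$, which is negligible. ∎

## D Proof of Lemma 4

Use rounds of exactly $D$ steps. In this proof, $\nu$ bounds the number of cells of the resulting round MDP, and $\eta=\alpha/(320\nu)$. Multiply all costs and first payments by $(1+\alpha)^j$, and all second payments by $(1+\alpha)^{-j}$.

We approximate the inside of a round by an explicit MDP. Its state consists of the visible state, the tracker state, and one further filter. This filter starts from the node's belief $y$ and is rounded down to powers of $1+\eta/(D+1)^2$. After normalization, it is within factors $e^{\pm\eta/(D+1)}$ of the exact posterior. We use it to compute the cost and outcome probabilities of each step.

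This MDP has polynomial size. Solve it by linear programming, obtaining values $w$ and an optimal memoryless policy. This policy is the required controller.

For every move, the explicit MDP gives the cost and successor probabilities within factors $e^{\pm\eta}$. Viewed at the ends of rounds, it is thus a round MDP with the same cells, since $2e^{2\eta}\le3$. The perturbations in Lemma 3 are $2\eta$-perturbations of it. The function $w$ satisfies the Bellman inequalities, and the controller's moves are tight.

Apply Lemma 2 with $2\eta$ in place of $\eta$ and with $\vartheta=\alpha$. For the node $(v,y)$ of Lemma 3 and every policy $\pi$,
$$J_{j-1}(\text{controller})-\alpha\le w(v,y)\le J_{j+1}(\pi)+\alpha.$$
The claim follows from (1). ∎

## E Proof of Lemma 5

Consider one round of $\mathcal R$. Its visible state consists of the support, the tracker state and the number of completed legs. If it ends at $y$, let it pay $(w(y)-w(x))^+$ and $(w(x)-w(y))^+$, where $w=0$ at the terminal. For a move at $x$, the values $P$ and $N$ are then $\mathrm{Up}$ and $\mathrm{Dn}$ at $w(x)$.

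Before the round ends, every policy has $P\ge1$. Let $V_j(v,\ell,b)$ be the infimum of $J_j$ over policies that obey the guards from visible state $v$, level $\ell$ and belief $b$.

**Libraries.** A *plan* for $v$ is a finite-state controller that plays from $v$ to the end of the round without reading the level. Its values $P_s,N_s$ from the hidden states $s$ are computed exactly, with the guards ignored, by solving a linear system.

A plan carries a real *threshold* $\theta$. Its *risk* is the largest probability of violating a guard, over all hidden states and starting levels at least $\theta$. In this definition, starting levels may be nonintegral or exceed $ca$.

A library of plans for a leg is *$(j,\sigma)$-good* if the following holds. For every visible state $v$ of the leg, integer $\ell\in[0,ca]$ and belief $b$, it contains a plan for $v$ with
$$\theta\le\ell+\sigma\qquad\text{and}\qquad J_{n-j}\le V_{n+j}(v,\ell,b),$$
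where the plan is evaluated at $b$. Goodness is preserved when $j$ increases.

We process the legs backwards, starting with $j=0$. Each leg takes $I+1$ stages. Each stage raises $j$ by 6 and the maximal risk by at most $\xi$.

In the extensions below, the agent must stop when the current leg ends. It chooses a plan with threshold at most $ca$ from the finished library of the next leg, and receives that plan's payments $P_s,N_s$. After the last leg, it receives the payments of the round instead.

**Pruning.** At the end of every stage, classify plans by their visible state and by the numbers
$$\lfloor\log_{1+\alpha}P_s\rfloor,\qquad\lfloor\log_{1+\alpha}\max\{N_s,\xi\}\rfloor.$$
Keep one plan of least threshold in each class. Since $P_s\in[1,M]$ and $N_s\in[0,B]$, at most $m$ plans remain, for a polynomial $m$ that is the same in all stages.

Compared with a discarded plan of its class, the kept plan has $P'\le(1+\alpha)P$ and $N'\ge N/(1+\alpha)-\xi$. By (1), its $J_{i-2}$ is at most the discarded plan's $J_i$, for every belief and every $i\ge2$.

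**The First Stage.** Allow every action whose guard is finite, and ignore the battery. Apply Lemma 4 with index $n-j-2$, and give all resulting plans threshold $\sigma_0$.

The leg lasts more than $\lceil d/\zeta\rceil$ steps with probability at most $\xi$. Until then the level stays at least $ca$, so the risk grows by at most $\xi$.

Any policy obeying the guards can be followed to the end of the leg and then replaced by a plan of the next library. Hence the optimum of $J_{n-j}$ in this extension is at most $V_{n+j}(v,\ell,b)$. Lemma 4 loses four indices and pruning loses two. The library is therefore $(j+6,\sigma_0)$-good.

**Halving the Reserve.** Suppose that we have a $(j,\sigma)$-good library of at most $m$ plans. Put
$$K=52m(d+1),\qquad\rho=\sigma/6,\qquad\Delta=\rho/K.$$
Let $G$ be the set of multiples of $\Delta$ within distance $\sigma$ of a threshold in the library. Then $|G|\le13mK$.

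Build an extension with a visible *virtual level* $z\in\Delta\mathbb Z$.

- An ordinary action $a$ is available if $z\in G$ and $z\ge\tau(q,a)$. Its consumption is rounded at random to an adjacent multiple of $\Delta$, preserving the mean, and subtracted from $z$.
- The agent may stop with any library plan for its visible state whose threshold is at most $z$.
- The agent may always quit.

Only $G$ and its one-step successors are needed, so the extension has polynomial size.

*Claim.* Under every policy of this extension, with probability at least $1-\xi$, the real and virtual total consumptions always differ by at most $\rho$.

Their difference is $\Delta(U-E)$, where $U$ counts the upward roundings and $E$ sums their conditional probabilities. Each upward rounding leaves a point of $G$ forever, so $U\le13mK$.

For $t=\pm1/(26m)$, the process $(1+t)^Ue^{-tE}$ is a nonnegative supermartingale starting at 1. Since $\ln(1+t)\ge t-t^2$, its logarithm is at least $t(U-E)-13mKt^2$. If $|U-E|>K$, this exceeds $K/(52m)=d+1$ for one sign of $t$. By the maximal inequality, this happens with probability at most $2e^{-d-1}\le\xi$. The claim follows.

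Apply Lemma 4 with index $n-j-2$. Each start node with virtual level $z\in G$ gives a new plan, which runs the controller and then the plan it stops with. Give it threshold $z+\rho$. On the event of the claim, the real level is at least the virtual level until the handover. Thus the risk grows by at most $\xi$. Add the new plans to the old ones.

To prove goodness, call a level $\ell$ *critical* if some old threshold lies in $(\ell,\ell+\sigma]$. At a noncritical level, the old library already provides a suitable plan with threshold at most $\ell$.

Let $\ell$ be critical, and let $\pi$ obey the guards from $(v,\ell,b)$. Choose $z_0\in\Delta\mathbb Z\cap[\ell+\rho,\ell+2\rho]$. Simulate $\pi$ in the extension from $z_0$, keeping track of its real level $\ell_t$. Stop when $\ell_t$ becomes noncritical or the leg ends. Quit if the two total consumptions ever differ by more than $\rho$.

As long as they do not, $\ell_t\le z_t\le\ell_t+3\rho$. While $\ell_t$ is critical, this gives $z_t\in G$, and the actions of $\pi$ are available.

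At the stopping time, use the goodness of the old library or of the next leg's library. It gives an available plan whose $J_{n-j}$ is at most the conditional $J_{n+j}$ of the rest of $\pi$. The exceptional event contributes only $O(M\xi)$.

By (1), the optimum of $J_{n-j}$ in the extension is therefore at most $V_{n+j+1}(v,\ell,b)$. Lemma 4 provides a new plan with
$$J_{n-j-4}\le V_{n+j+1}(v,\ell,b),\qquad\theta=z_0+\rho\le\ell+\sigma/2.$$
After pruning, the library is $(j+6,\sigma/2)$-good.

**Finishing.** After $I$ halvings, $\sigma<1$. Round all thresholds down. This does not change any risk, because guards and consumptions are integers and plans do not read the level. The library for this leg is now $(j,0)$-good.

After all legs, $j=n$ and every risk is at most $n\xi$. At $x$, choose the plan of least $J_0$ among those whose threshold is at most the starting level. It satisfies $J_0\le V_{2n}$.

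If $J_0<0$, we have outcome (A). Otherwise $V_{2n}\ge0$, so every move satisfies $N\le(1+\alpha)^{4n}P\le e^\eta P$. This is outcome (B).

Plans share their subcontrollers, and each stage adds polynomially many controller states. Neither this bound nor the rounding probabilities depend on $w$. This proves the claims about running time and bit-size. ∎

## F Proof of Theorem 1

**Case (i).** Given a separation oracle and a bound on the bit-size of the inequalities, the ellipsoid method decides emptiness of a rational polytope in polynomial time [10]. If our oracle accepts no point, all its answers are valid for the polytope defined by the inequalities it returned. That polytope is then empty. The loop ends at the latest when $t>B$, so Algorithm 1 runs in polynomial time.

Let $t$ be the last target, and let $w^*$ be the optimal value function in step 3. It lies in $[1,B]^X$ and satisfies all inequalities supplied by outcome (A) in the last iteration. Hence $w^*(x_0)<t$. In particular $t>1$, so the preceding iteration accepted some $w$ with $w(x_0)\ge t/(1+\varepsilon)$.

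This $w$ satisfies (2) in $\mathcal R$. By Lemma 3 and Lemma 2(a), with $\vartheta=\varepsilon$ and $N=0$,
$$t\le(1+\varepsilon)\,w(x_0)\le(1+\varepsilon)^2(\mathrm{OPT}'+\alpha).$$

Now apply Lemma 3 and Lemma 2(b) to the MDP of step 3 and to $w^*$. With the guards ignored, its optimal policy costs at most $(1+\varepsilon)t+\alpha$.

There are at most $1/\zeta$ rounds in expectation, each of negligible risk. Quitting just before a violation therefore adds a negligible amount. By Section 3, the returned policy is a safe goal policy of cost at most
$$(1+\varepsilon)t+2\alpha\le(1+O(\varepsilon))\,\mathrm{OPT},$$
where we used $\alpha\le\varepsilon$ and $\mathrm{OPT}\ge1$. The left side is at least $\mathrm{OPT}$, so it also serves as the estimate. Rescaling $\varepsilon$ completes this case.

**Case (ii).** There are finitely many actions and the costs are nonnegative. Hence some policy obeying the guards is optimal after every history. Its expected remaining duration is always at most $H$. By repeated use of Markov's inequality, it lasts more than $2Hd$ steps with probability at most $\xi$. Forcing it to quit at that time adds a negligible cost.

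Add this step counter to the visible state and put $D=2Hd+1$. No round of either kind is ever completed, so the proof of Lemma 3 needs no redraws. They were the only place where stability was used. The proof of case (i) now applies. ∎

## G Proof of Theorem 2

**Stability.** Every support is a product of sets of register values. Thus both filters in Definition 2 start as product distributions, and they remain so.

Consider the sum of the $\ell_1$-distances between their six marginals. It starts at most at 12 and never increases. Every letter action multiplies it by $1/\mu\le1/4$, and it is zero in the idle and goal states. Any three consecutive steps contain a letter action or a visit to one of these states. The distance between the filters is therefore at most
$$\min\{2,\,12\cdot4^{-\lfloor t/3\rfloor}\}\le4\cdot2^{-t/6}.$$

**Audits.** Condition on the history up to a *close* action that leads to an audit. Let $u$ be the first word of the current block. Let $v$ be the second word of the previous block, or $v_0$ if there is none.

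The audited values have not influenced any earlier observation. Hence $Z$ and $Z'$ are independent and identically distributed, and $\mathbb E[ZZ']=(\mathbb EZ)^2\ge0$.

A cleared register that receives the letters of $u$ has mean $(1-1/\mu)\mathrm{val}(u)$. Receiving a zero divides its mean by $\mu$. Consequently,
$$\mathbb EZ=(\mu-1)\mu^{m-1}\big(\mu^{m-|u|}\,\mathrm{val}(v)-\mathrm{val}(u)\big),$$
except that the factor $\mu^{m-|u|}$ is absent in the first audit.

Suppose that $|v|=m$. If $u=v$, then $\mathbb EZ=0$. We check that $u\ne v$ implies $|\mathbb EZ|\ge1$. Note that every nonempty word has value in $[1,2r]$.

- If $|u|=m$, the values differ by at least $\mu^{1-m}$, by uniqueness of expansions in base $\mu$.
- If $|u|\ne m$ in a later audit, the bracket has absolute value at least $1/2$, because $\mu=4r$.
- If $|u|<m$ in the first audit, the values again differ by at least $\mu^{1-m}$, because all letters are nonzero.
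- If $|u|>m$ in the first audit, the fractional part of $\mu^{m-1}\mathrm{val}(u)$ lies in $[1/\mu,1/3]$. To improve its lower end, we choose the encoding so that no configuration uses the letter 1, and let the automaton reject that letter. The fractional part then lies in $[2/\mu,1/3]$, so $|\mathbb EZ|\ge2(\mu-1)/\mu\ge1$.

**Parameters.** A trial is *honest* if it follows the machine from $v_0$ until it halts. It takes at most $T'=1+T(m+2)$ steps. In units of $\Lambda$, the absolute values of its gains sum to at most
$$R=3+2T(2r\mu^{2m})^2.$$
Put $L=R^3$ and $\Lambda=(8LT')^{\lceil1/\gamma\rceil}$. All numbers have polynomial bit-size and are computable in polynomial time. Waiting $ca/4$ steps and exiting is always a safe goal policy.

**No-Instances.** Consider a safe goal policy of finite cost. Gains are bounded and the expected duration is finite, so all the sums below converge absolutely.

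Condition on the start of a trial. Let $e$ be the probability that it contains an audit with $u\ne v$. At the first such audit, $|v|=m$, so its expected penalty is at least $2\Lambda$. Every other audit has a nonnegative expected penalty.

A trial without such an audit follows the machine. The revealed register values are independent of future public coins. Hence the probability of acceptance without such an audit is at most $1/3$. The expected gain of the trial is therefore at most
$$\Lambda\big(-1+2(1/3+e)-2e\big)<0.$$

Before exiting, the agent must gain at least $\Lambda L=ca/4$ in total, since truncation at the capacity only loses energy. The trials contribute nothing positive in expectation. The expected number of *wait* actions is thus at least $ca/4$.

**Yes-Instances.** Repeat honest trials with an optimal strategy for the machine. In units of $\Lambda$, their gains are independent and identically distributed, lie in $[-R,R]$, and have mean at least $1/3$.

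Stop when their sum $\Sigma$ leaves $(-L,L)$. Since $R\le L$, the level stays in $[0,ca]$ throughout, without truncation. If $\Sigma\ge L$, exit. Otherwise wait until exiting is possible. This is a safe goal policy.

By Wald's identity, the expected number of trials is at most $3(L+R)\le6L$. By Hoeffding's lemma, $\exp(-2\Sigma/(3R^2))$ is a supermartingale. The probability of stopping at the lower end is therefore at most $e^{-2R/3}$.

The number $R$ is exponential in the input length, while $\log ca$ is polynomial. For all sufficiently long inputs, the expected cost is thus at most
$$6LT'+1+ca\cdot e^{-2R/3}\le8LT'\le ca^\gamma.\qquad∎$$
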